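# Steepest descent curves and the shape of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz functions on $\mathbf R^n$ have near-steepest descent curves in every norm. We show that the existence of *true* steepest descent curves for semi-algebraic functions depends on the norm. For rational $p\ge1$ and for $p=\infty$, such curves always exist in the $\ell_p$ norm, yet they can fail to exist in the Schatten $p$-norm unless $p=2$. More generally, a semi-algebraic orthogonally invariant norm on matrices of size at least $3\times3$ guarantees existence precisely when its square is strongly convex and has a Lipschitz gradient.

## 1. Introduction

Which way is steepest depends on how distance is measured. Given a norm $\|\cdot\|$ on $\mathbf R^n$, the best rate at which a function $f$ can be decreased from a point $x$ is its *slope*
$$|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|}.$$
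A *steepest descent curve* attains this rate almost everywhere. Limits of such curves need not be steepest, because the slope is not lower-semicontinuous. The general existence theory [1, 15] therefore either assumes semicontinuity of the slope or passes to its lower-semicontinuous envelope.

The second choice leads to the *near-steepest* descent curves of Drusvyatskiy, Ioffe and Lewis [9], who construct them by projecting onto successive sublevel sets. Their theorem covers every Lipschitz function in every norm. They also conjecture that for semi-algebraic functions the construction yields truly steepest curves [9, Remark 3.8]. This raises a question about the norm itself: *for which norms do semi-algebraic functions have steepest descent curves at all?*

One might expect any semi-algebraic norm to do. In Euclidean and Riemannian geometry, gradient trajectories of tame functions do not oscillate [7, 8]. Analytic gradients have separatrices, by work of Thom and Moussu [16], and a trajectory with an asymptotic expansion exists even on a singular surface [11]. Tame sweeping processes are solvable without regularity of the moving set [3, 5], although the limiting normals used there correspond only to near-steepest descent.

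We show that this expectation is wrong. Call a norm *pinched* if its square is strongly convex with a Lipschitz gradient. Steepest descent curves exist for polyhedral norms and for $\ell_p$-sums of pinched norms with $1<p<\infty$ (Theorem 3.5). On the other hand, a norm whose connected isometry group acts irreducibly guarantees existence *only if* it is pinched (Theorem 4.4). Otherwise some Lipschitz semi-algebraic function has a noncritical point from which no steepest descent curve starts. Thus $\ell_p$ and Schatten norms behave in opposite ways. The failure occurs already for a quartic norm on $\mathbf R^3$.

The existence proof cannot rely on the construction of [9], since the conjecture fails even in the Euclidean plane (Example 2.3). We instead project onto sublevel sets over a field of power series, in the manner of the Newton–Puiseux algorithm. The counterexamples come from directions in which the unit sphere is very flat or very sharp. If such directions rotate, descent can be made to circulate around a thin horn. Spiralling caused by degenerate Riemannian metrics was studied earlier by Grandjean [10].

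Section 2 collects the preliminaries. Section 3 proves existence, and Section 4 gives the counterexamples and the characterization.

## 2. Preliminaries: descent curves and power series

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a semi-algebraic norm. Slopes, lengths and nearest-point sets $P_Q(x)$ refer to the latter. Functions take values in $\mathbf R\cup\{+\infty\}$, and "lsc" means lower-semicontinuous.

### 2.1. Steepest descent

**Definition 2.1 (Steepest descent curves [9]).** A 1-Lipschitz curve $\gamma\colon[0,T]\to\mathbf R^n$, with $T>0$, is a *steepest descent curve* of $f$ if $f\circ\gamma$ is nonincreasing and $|(f\circ\gamma)'|\ge|\nabla f|(\gamma)$ almost everywhere.

**Definition 2.2 (Descent norms and traps).** A norm is a *descent norm* if the following holds for every lsc semi-algebraic $f$: from each point of $\operatorname{dom}f$ that is not a local minimizer there starts a steepest descent curve along which $f$ strictly decreases.

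A *trap* for a norm is a Lipschitz semi-algebraic function $f\colon\mathbf R^n\to\mathbf R$ whose slope is at least $\frac12$ near the origin, and which has no steepest descent curve starting at the origin.

**Example 2.3 (Successive projections need not be steepest).** In the Euclidean plane, let
$$f(x,y):=\min\Big\{\frac{-y}{x+\sqrt{x^2+y^2}},\ \frac{-y}{x+1}\Big\}\quad\text{for }x\ge\tfrac14,$$
and $f:=+\infty$ elsewhere. Starting at $z_0=(1,0)$, project successively onto the sets $[f\le-jh]$, as long as $\alpha_j:=2\arctan(jh)\le\pi/4$. Within $\operatorname{dom}f$, the $j$th set is a union of two half-planes. One is bounded by the line through the origin with inclination $\alpha_j$, the other by the line through $(-1,0)$ with inclination $\alpha_j/2$.

Put $\delta_j:=\alpha_j-\alpha_{j-1}$ and $r_j:=\prod_{i\le j}\cos\delta_i\ge\cos\alpha_j$. We claim that $z_j=r_j(\cos\alpha_j,\sin\alpha_j)$. Inductively, the distances from $z_{j-1}$ to the two half-planes are
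$$r_{j-1}\sin\delta_j\qquad\text{and}\qquad\sin\tfrac{\alpha_j}2+r_{j-1}\sin(\delta_j-\tfrac{\alpha_j}2).$$
The first is smaller exactly when $r_j(1+\tan\delta_j\tan\frac{\alpha_j}4)<1$. This holds because the $\delta_i$ decrease, so that $r_j\le e^{-\alpha_j\delta_j/2}$, while $\tan\delta_j\tan\frac{\alpha_j}4<\alpha_j\delta_j/2$.

As $h\downarrow0$, the polygons therefore converge to an arc of the unit circle. At polar angle $\alpha>0$, the function decreases along this arc at rate $\frac12\sec^2\frac\alpha2$. Its slope there is at least $\frac12\sec^3\frac\alpha2$, the gradient norm of the second branch.

### 2.2. Arcs and Hahn series

We use standard semi-algebraic geometry [4]. An *arc* is a semi-algebraic map on an interval $(0,t_0]$, where $t_0$ may be decreased at will. Arcs are smooth and have convergent Puiseux expansions. In particular, a bounded arc has a limit at $0$ and an integrable derivative, and a nonintegrable scalar arc is at least $c/t$ in absolute value.

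Let $\mathbf K$ be the field of series $y=\sum_{q\in\mathbf Q}y_qt^q$ with real coefficients and well-ordered support. It is real closed, with $t$ a positive infinitesimal [2]. We write $\operatorname{ord}y$ for the least exponent of a series or of a vector of series, with $\operatorname{ord}0=\infty$, and we put $\theta:=t\,d/dt$.

Semi-algebraic sets and functions extend to $\mathbf K$ and retain their first-order properties, by Tarski's transfer principle. A first-order statement about the element $t$ holds in $\mathbf K$ exactly when it holds for all small real $t>0$.

The next lemma is a variant of a theorem of Grigoriev and Singer [12]. We include a proof.

**Lemma 2.4 (Bounded denominators).** *If $y\in\mathbf K$ satisfies $P(t,y,\theta y,\dots,\theta^my)=0$ for a nonzero real polynomial $P$, then the exponents of $y$ have a common denominator.*

*Proof.* Suppose not. Put $\Gamma_0:=\mathbf Z$, let $q_k$ be the least exponent of $y$ outside $\Gamma_{k-1}$, and put $\Gamma_k:=\Gamma_{k-1}+\mathbf Zq_k$. The $q_k$ strictly increase. Write $y=y^k+h^k$, where $y^k$ consists of the terms with exponent below $q_k$.

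Let $P[y]$ denote the value of a differential polynomial at $y$, and $P_\alpha$ its partial derivatives in the variables other than $t$. We show, by induction on the degree in these variables, that every nonzero $P$ satisfies $P[y]\neq0$ and
$$\operatorname{ord}P[y]<\operatorname{ord}P_\alpha[y]+|\alpha|q_k\quad\text{for all }\alpha\ne0\text{ and all large }k.\tag{2.1}$$
This contradicts the hypothesis. Note that (2.1) and Taylor's formula give $\operatorname{ord}P[y]=\operatorname{ord}P[y^k]\in\Gamma_{k-1}$ for large $k$.

Degree zero is trivial. In positive degree, let $\beta$ be the least order of the first derivatives $P_j[y]$. By induction, $\beta$ is finite and lies in $\Gamma_{k-1}$ for large $k$. Also by induction,
$$P[y]-P[y^k]=\sum_jP_j[y]\,\theta^jh^k+(\text{terms of order}>\beta+q_k).$$
The coefficient of $t^{\beta+q_k}$ on the right is the leading coefficient of $h^k$ times a fixed nonzero polynomial in $q_k$. It is thus nonzero for large $k$. All exponents of $P[y^k]$ lie in $\Gamma_{k-1}$, and $\beta+q_k$ does not. Hence $\beta+q_k$ is an exponent of $P[y]$, and $\operatorname{ord}P[y]\le\beta+q_k<\beta+q_{k+1}$. Together with the induction hypothesis, this gives (2.1). ∎

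To pass from series to curves we use the following classical result [13, 14].

**Theorem 2.5 (Kuznetsov, Malgrange).** *Let $\Xi$ be a $C^\infty$ map from a neighborhood of the origin in $\mathbf R\times\mathbf R^k$ to $\mathbf R^k$, and let $l\in\mathbf N$. Every real formal power series solution of $\tau^l\chi'=\Xi(\tau,\chi)$ with zero constant term is the Taylor series of a real $C^\infty$ solution.*

## 3. Existence of steepest descent curves

**Definition 3.1 (Pinched norms).** A norm $N$ is *pinched* if $N^2-c|\cdot|^2$ and $C|\cdot|^2-N^2$ are convex for some $c,C>0$.

Fix a rational $p\in(1,\infty)$, a decomposition $\mathbf R^n=E_1\times\dots\times E_m$, and pinched semi-algebraic norms $N_i$ on $E_i$. Their *$\ell_p$-sum* is the norm
$$\|x\|:=\Big(\sum_i\psi_i(x_i)\Big)^{1/p},\qquad\psi_i:=N_i^p.\tag{3.1}$$
Put $\mu(u,h):=(|u|+|h|)^{p-2}|h|^2$, with $\mu(0,0):=0$. We begin with an estimate of a kind familiar from the theory of the $p$-Laplacian [6].

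**Lemma 3.2 (Comparison of difference quotients).** *Let $\psi=\psi_i$. For any reals $c>c_0>0$ there are $k,C>0$ such that, for all $u,r,h\in E_i$,*
$$\frac{\psi(u+r+ch)-\psi(u+r)}{c}-\frac{\psi(u+c_0h)-\psi(u)}{c_0}\ \ge\ k\,\mu(u,h)-C\,\mu(u,r).$$

*Proof.* The Hessian of $\psi$ is almost everywhere comparable to $|u|^{p-2}I$. By integration, both
$$\langle\nabla\psi(u+h)-\nabla\psi(u),h\rangle\qquad\text{and}\qquad|\nabla\psi(u+h)-\nabla\psi(u)|\,|h|$$
are comparable to $\mu(u,h)$.

For $r=0$, the left side of the asserted inequality is $\int_0^1\langle\nabla\psi(u+sch)-\nabla\psi(u+sc_0h),h\rangle\,ds$. The integrand is nonnegative, and is comparable to $\mu(u,h)$ for $s\ge\frac12$. So the integral is at least $2k\mu(u,h)$ for some $k>0$.

Introducing $r$ changes the left side by
$$c^{-1}\big[\psi(u+r+ch)-\psi(u+r)-\psi(u+ch)+\psi(u)\big].$$
Integrating a gradient increment along the shorter of $r$ and $ch$ bounds this change by a multiple of $(|u|+|r|+|h|)^{p-2}|r||h|$. If $|r|\le\epsilon|h|$ for a suitably small $\epsilon$, the bound is at most $k\mu(u,h)$. Otherwise it is at most $C\mu(u,r)$. ∎

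Now let $f$ be lsc and semi-algebraic, with $f(0)=0$, and suppose that $0$ is not a local minimizer. The closed sets $S(t):=[f\le-t]$ miss the origin, and their distance from it tends to zero as $t\downarrow0$. Let $S\subset\mathbf K^n$ be the set defined by $f\le-t$.

**Proposition 3.3 (A formal curve).** *For the norm (3.1), there is $z\in S$ with $\operatorname{ord}z>0$ and $z\in P_S(z-t^2\dot z)$.*

*Proof.* For $w\in\mathbf K^n$ of positive order and a real $e>0$, let $c_i(w,e)$ be the solution $c$ of
$$2c+(p-2)\min\{c,\operatorname{ord}w_i\}=e.$$
It is continuous and strictly increasing in $e$, and is at least $e/\max\{p,2\}$. Write $c(w,e)$ for the vector of these numbers, and define
$$L(w,e):=\{h:\operatorname{ord}h_i\ge c_i(w,e)\text{ for all }i\}=\Big\{h:\operatorname{ord}\sum_i\mu(w_i,h_i)\ge e\Big\}.$$
Let $L^+(w,e):=\bigcup_{d>e}L(w,d)$, which is the set given by strict inequalities. Both sets are stable under addition, under $\theta$, and under blockwise multiplication by reals. We have $c(\theta w,e)=c(w,e)$, and
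$$z-w\in L(w,d)\quad\Longrightarrow\quad c(z,e)=c(w,e)\ \text{ for all }e\le d.\tag{3.2}$$

For a vector $c$ of positive reals, put
$$\Phi_{u,c}(h):=\sum_i\frac{\psi_i(u_i+c_ih_i)-\psi_i(u_i)}{c_i}.$$
Call $(w,u,e)$ an *approximate solution* if $w\in S$ has positive order and
$$u-\theta w\in L^+(w,e),\qquad\Phi_{u,c(w,e)}(y-w)\ge0\ \text{ for all }y\in S.$$

Given $z$ of positive order and $e^+>0$, define an *update* $(w^+,u^+,e^+)$ of $(z,e^+)$ as follows. Put $c:=c(z,e^+)$, let $w^+$ minimize $\Phi_{\theta z,c}(\cdot-z)$ over $S$, and set $u^+:=\theta z+c(w^+-z)$, with blockwise multiplication. The minimizer exists by coercivity and transfer.

**Claim 1.** *If $w^+-z\in L(z,e^+)$, then the update is an approximate solution.*

Indeed, $c(w^+,e^+)=c$ by (3.2), and minimality of $w^+$ is precisely the required inequality. The $i$th block of $\theta w^+-u^+$ is $(\theta-c_i)(w_i^+-z_i)$. It has order greater than $c_i$, because $\theta-c_i$ annihilates any term of exponent $c_i$.

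**Claim 2.** *Let $(w,u,e)$ be an approximate solution and $e<d\le e^+$. If $z-w$ and $u-\theta w$ lie in $L(w,d)$, then so does $w^+-w$.*

To see this, put $c^0:=c(w,e)=c(z,e)$, so that $c_i^0<c_i$ for every $i$. Put $h:=w^+-w$ and $r:=\theta z+c(w-z)-u\in L(w,d)$. Minimality of $w^+$ and of $w$ gives
$$\Phi_{u+r,c}(h)\le0\le\Phi_{u,c^0}(h).$$
Lemma 3.2, transferred to $\mathbf K$, yields $\sum_i\mu(u_i,h_i)\le C\sum_i\mu(u_i,r_i)$ with $C$ real. Since $L(u,d)=L(\theta w,d)=L(w,d)$, the claim follows.

Approximate solutions exist. Indeed, let $\beta>0$ be the order of the distance from $0$ to $S$. The update of $(0,p\beta)$ has $w^+\in P_S(0)$, and Claim 1 applies.

Say that $(w',u',e')$ *refines* $(w,u,e)$ if $e'>e$ and $w'-w\in L^+(w,e)$. By (3.2) this is a strict partial order. Every approximate solution can be refined: choose $d>e$ with $u-\theta w\in L(w,d)$, and apply both claims with $z=w$ and $e^+=d$.

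Take a maximal chain of approximate solutions. It has no last element. Let $e^*$ be the supremum of its values of $e$. Along the chain, the truncations of $w_i$ to exponents at most $c_i(w,e)$ extend one another. Their union is a series $z_i$, and $z-w\in L^+(w,e)$ for every member of the chain.

Suppose that $e^*<\infty$, and form an update of $(z,e^*)$. For each member of the chain, Claim 2 with $d$ slightly above $e$ gives $w^+-w\in L^+(w,e)$. Hence $w^+-z\in L(z,e)$ for all $e<e^*$, and so $w^+-z\in L(z,e^*)$. By Claim 1 the update is an approximate solution refining the whole chain. This contradicts maximality.

Thus $e^*=\infty$. Along the chain, $w\to z$ and $u\to\theta z$ in the order topology of $\mathbf K$, so $z\in S$. Difference quotients of convex functions are monotone, so the inequality $\Phi_{u,c}(y-w)\ge0$ persists when every $c_i$ is replaced by the larger element $1/t$. It then reads $\|y-w+tu\|\ge\|tu\|$. Passing to the limit proves the proposition. ∎

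**Proposition 3.4 (An actual curve).** *For the norm (3.1), there is a $C^1$ curve $x\colon(0,t_0]\to\mathbf R^n$ of finite length with $x(0+)=0$, $\dot x(t)\ne0$ and*
$$x(t)\in P_{S(t)}\big(x(t)-t^2\dot x(t)\big).$$

*Proof.* Let $z$ be as in Proposition 3.3. Choose coordinates $\zeta=(\zeta_1,\dots,\zeta_k)$ of $z$ so that $(t,\zeta)$ is a transcendence basis of $\mathbf R(t,z)$ over $\mathbf R$. If $k=0$, then $z$ is the expansion of an arc and we are done. Assume $k\ge1$.

The point $(t,\zeta)$ lies on no real algebraic hypersurface, so it is interior to every real semi-algebraic set whose extension contains it. Consequently $z=Z(t,\zeta)$ for a smooth semi-algebraic map $Z(t,\eta)$ on an open semi-algebraic set $U\subset\mathbf R^{1+k}$. Moreover, any semi-algebraic condition valid at $(t,\zeta)$ holds throughout $U$ after shrinking. In particular, we may assume $Z(t,\eta)\in S(t)$ on $U$. Differentiating the minimal polynomials of the components of $Z$ gives $\dot z=Z_t+Z_\eta\dot\zeta$.

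The function $\eta\mapsto\|Z(t,\eta)-z+t^2\dot z\|^p$ is minimized at $\zeta$. Its first-order condition says that $\dot\zeta$ minimizes $\xi\mapsto\|Z_t+Z_\eta\xi\|^p$. This last function is strictly convex and coercive, since $Z_\eta$ is injective. Denote its minimizer by $V(t,\eta)$, so that $\dot\zeta=V(t,\zeta)$.

Put $Y:=Z_t+Z_\eta V$ and $\beta:=\frac12\operatorname{ord}z$. Shrinking $U$ again, we may assume that $V$ is smooth and
$$Z\in P_{S(t)}(Z-t^2Y),\qquad|Z|\le t^\beta,\qquad0<|Y|\le t^{\beta-1}\qquad\text{on }U.$$
It therefore suffices to find a real solution of $\dot\eta=V(t,\eta)$ in $U$, defined for all small $t>0$.

All derivatives of $\zeta$ are algebraic over $\mathbf R(t,\zeta)$, so Lemma 2.4 applies to each $\zeta_j$. Thus $\zeta$ is a formal power series in $\tau=t^{1/q}$ for some integer $q$. Let $\zeta^N$ be its truncation to exponents of $t$ at most $N$, where $N$ is a large integer.

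Let $P_j(t,\eta,W)$ be an irreducible polynomial relation for $W=tV_j(t,\eta)$. Let $\kappa_j<\infty$ be the order of $\partial_WP_j(t,\zeta,\theta\zeta_j)$. Substitute
$$\eta=\zeta^N+t^N\chi,\qquad tV_j=\theta\zeta_j^N+t^{\kappa_j+1}v_j.$$
For $N\ge2\kappa_j+2$, Taylor expansion about $(t,\zeta,\theta\zeta_j)$ and division by $t^{2\kappa_j+1}$ turn the relation into
$$a_jv_j+\tau Q_j(\tau,\chi,v_j)=0,$$
with a real $a_j\ne0$ and a polynomial $Q_j$.

For large $N$, continuity over $\mathbf K$ shows that $|\chi|\le1$ implies $(t,\eta)\in U$ and $|v_j|\le t$. By transfer, the same holds for small real $t$. The implicit function theorem now makes $v_j$ an analytic function of $(\tau,\chi)$ near the origin. Our equation thus takes the form $\tau^{qN+1}\chi'=\Xi(\tau,\chi)$ with $\Xi$ analytic, and it has the formal solution $t^{-N}(\zeta-\zeta^N)$. Theorem 2.5 supplies the real solution. ∎

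**Theorem 3.5 (Existence of steepest descent curves).** *Polyhedral norms are descent norms. So are $\ell_p$-sums of pinched semi-algebraic norms, for rational $p\in(1,\infty)$. In particular, every pinched semi-algebraic norm is a descent norm.*

*Proof.* Normalize $f$ as above. In each case we produce a $C^1$ curve $x(t)\in S(t)$ of finite length, with $x(0+)=0$ and $\dot x\ne0$, such that for each fixed small $t$,
$$\|y-x(t)\|\ge h\|\dot x(t)\|-o\big(h+\|y-x(t)\|\big)\tag{3.3}$$
as $h\downarrow0$ and $y\to x(t)$ with $y\in S(t+h)$.

For an $\ell_p$-sum, take the curve of Proposition 3.4, and let $J$ be the gradient of the norm at $\dot x(t)$. The norm is $C^1$ away from the origin, so the projection property at time $t+h$ gives
$$\langle J,y-x(t+h)\rangle\ge-o(\|y-x(t+h)\|).$$
Since $\langle J,\cdot\rangle\le\|\cdot\|$ and $\langle J,\dot x(t)\rangle=\|\dot x(t)\|$, we obtain (3.3).

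For a polyhedral norm $\max_i\langle a_i,\cdot\rangle$, choose an arc $x(t)\in P_{S(t)}(0)$. We may assume that $\|x(t)\|=\langle a_1,x(t)\rangle$ for small $t$. Each arc $\langle a_1-a_i,x(t)\rangle$ is nonnegative and tends to zero, hence is nondecreasing. Therefore $\|\dot x\|=\langle a_1,\dot x\rangle=\frac d{dt}\|x\|>0$. Now (3.3) follows from $\|y-x(t)\|\ge\|x(t+h)\|-\|x(t)\|$.

Taking $y=x(t)$ in (3.3) shows that $f(x(t))<-t$ is impossible, so $f(x(t))=-t$. If $y\to x(t)$ with $f(y)<-t$, then $h:=-t-f(y)$ tends to zero by lower-semicontinuity. Hence (3.3) gives $|\nabla f|(x(t))\le1/\|\dot x(t)\|$. The right side is the rate at which $f$ decreases along the arclength parametrization of $x$, which is therefore a steepest descent curve. ∎

## 4. Norms without steepest descent curves

Call a point *regular* if the norm is $C^3$ near it. Regular points form a dense open semi-algebraic cone. At such a point, let $J$ and $A$ be the gradient and Hessian of the norm, and let $H$ be the Hessian of $\frac12\|\cdot\|^2$. At a regular unit vector $u$ we have
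$$\langle J,u\rangle=1,\qquad Au=0,\qquad H=A+JJ^T.$$
Vectors annihilated by $J$ are called *tangent*.

### 4.1. Building a trap

Our traps live on a thin horn with a seam. Descent leaves the seam on one side and approaches it on the other, without ever arriving.

Put $\varphi(s):=s(1-s)(1-2s)$. The curve $(\varphi,\varphi')$ on $[0,1]$ is a simple immersed loop, whose end tangents $(1,\mp6)$ are independent. Hence it embeds the circle $\mathbf R/\mathbf Z$ in a bi-Lipschitz way. Note also that $\int_0^1\varphi'^2=-\int_0^1\varphi\varphi''=\frac15$.

Let $u(t)$ be an arc of unit vectors. Let $a(t),b(t)$ be linearly independent arcs, both annihilated by one subgradient of the norm at $u(t)$. Given an integer $N$, integrate a truncated Puiseux expansion of $u$ to obtain an arc $w$ with $w(0+)=0$ and $\dot w=u+O(t^{3N})$. Define
$$\delta(t,s):=t^N\big(\varphi(s)a(t)+\varphi'(s)b(t)\big),\qquad X(t,s):=w(t)+\delta(t,s)+g(t,s)u(t).\tag{4.1}$$
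Here $g$ is a polynomial in $s$ whose coefficients are arcs, with $g(t,0)=g(t,1)=0$. Finally, put
$$n_{t,s}(\sigma):=\|X_t(t,s)+\sigma X_s(t,s)\|.$$

**Lemma 4.1 (Trap criterion).** *Suppose that the following hold for small $t$ and some constants $c,C>0$.*

1. *As $t\downarrow0$, we have $X\to0$ and $X_t\to u(0+)$ uniformly in $s$. Moreover, $|g(t,s)-g(t,s')|\le C\|\delta(t,s)-\delta(t,s')\|$.*
2. *For $0\le s<1$, every minimizer of $n_{t,s}$ is at least $c(1-s)/t$.*
3. *The point $X_t(t,1)$ is regular, $n_{t,1}'(0)=0$, and $n_{t,1}''(0)>0$.*

*Then the norm has a trap.*

*Proof.* Let $t,t'\le t_0$ with $t_0$ small, and put $\Delta:=\delta(t,s)-\delta(t,s')$. By condition 1,
$$X(t,s)-X(t',s')=\Delta+\lambda u(t)+o(1)|t-t'|,\qquad\lambda:=t-t'+g(t,s)-g(t,s').$$
Applying the subgradient that annihilates $a$ and $b$ gives $|\lambda|\le\|\Delta+\lambda u\|$, and hence $\|\Delta\|\le2\|\Delta+\lambda u\|$. It follows that
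$$|t-t'|+\|\Delta\|\le L\,\|X(t,s)-X(t',s')\|\tag{4.2}$$
for a constant $L\ge1$.

Let $M$ be the compact set consisting of the origin and the image of $X$. By (4.2), the parameter $t$ is an $L$-Lipschitz function on $M$, and $s\in\mathbf R/\mathbf Z$ is locally Lipschitz on $M\setminus\{0\}$. Define the Lipschitz semi-algebraic function
$$f(x):=\min_{y\in M}\{-t(y)+2L\|x-y\|\}.$$
It equals $-t$ on $M$. Its slope is $2L$ off $M$, and is at least $\frac12$ at points of $M$ with $t<t_0$.

Suppose that $\gamma(r)$ is a steepest descent curve from the origin, shortened so as to stay near the origin. It cannot leave $M$. Indeed, $f$ would then decrease at rate $2L$ after the last point $y$ in $M$, whereas $f(x)\ge f(y)-L\|x-y\|$ for all $x$. So $\gamma(r)=X(t(r),s(r))$ with $t'\ge\frac12$ almost everywhere.

For $0\le s<1$, the slope at $X(t,s)$ is at least $1/\min n_{t,s}$. This includes the seam $s=0$, since the minimizers there are positive. On any interval where $\gamma$ stays off the seam, or stays on it with $s=0$, we thus have almost everywhere
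$$1\ge\|\gamma'\|=t'\,n_{t,s}(s'/t')\ge t'\min n_{t,s}\ge1.$$
Hence $s'/t'$ minimizes $n_{t,s}$. By condition 2, *the curve cannot spend an interval of time on the seam*.

Off the seam, $s$ increases. By condition 3, convexity and the implicit function theorem, near each point $(t_1,1)$ the minimizer of $n_{t,s}$ is a $C^1$ function of $(t,s)$ vanishing for $s=1$. Thus $s'=O(1-s)$ there, and $s$ never reaches $1$. So *once off the seam, the curve never returns to it*.

These two facts force $0<s(r)<1$ for all $r>0$. Condition 2 then gives $(\log(1-s))'\le-c(\log t)'$. Integrating from $r$ to a fixed $r_1$ and letting $r\downarrow0$ yields $\log(1-s(r_1))=-\infty$, a contradiction. ∎

### 4.2. Twisted norms

**Definition 4.2 (Twist).** A norm is *twisted* if there are an arc $u(t)$ of regular unit vectors and arcs $a(t),b(t)$ of tangent vectors at $u(t)$, orthonormal with respect to $A=A(u(t))$, such that
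$$\omega:=\langle A\dot a,b\rangle-\langle Aa,\dot b\rangle$$
is not integrable near $t=0$.

**Theorem 4.3 (Twist creates traps).** *Every twisted semi-algebraic norm has a trap.*

*Proof.* Replacing $b$ by $-b$ if necessary, assume that $\omega\ge c/t$. We use (4.1) with $N$ large. Below, $K$ denotes various exponents independent of $N$. By semi-algebraicity, a ball of radius $t^K$ about $u(t)$ consists of regular points, and on it the first three derivatives of the norm are $O(t^{-K})$.

The products $\varphi\varphi'$ and $\varphi'\varphi''$ have integral zero, so
$$\int_0^1\langle A\delta_t,\delta_s\rangle\,ds=-\tfrac15t^{2N}\omega.$$
Therefore
$$g(t,s):=-\int_0^s\Big[\langle A\delta_t,\delta_s\rangle(t,\varsigma)+\tfrac25t^{2N}\omega\,(1-\varsigma)\Big]d\varsigma+\beta(t)s(1-s)$$
vanishes at $s=0$ and $s=1$, for any arc $\beta$. Assume that $\beta=O(t^{3N-K})$. Then $g$ and its first derivatives are $O(t^{2N-K})$. On the other hand, $\|\delta(t,s)-\delta(t,s')\|$ is at least $t^{N+K}$ times the distance from $s$ to $s'$ in $\mathbf R/\mathbf Z$. So condition 1 of Lemma 4.1 holds for large $N$.

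For $|\sigma|\le\omega/t$, Taylor expansion about $u(t)$ gives
$$J(X_t+\sigma X_s)=J(u)+A(\delta_t+\sigma\delta_s)+O(t^{2N-K}).$$
Pair this with $X_s=\delta_s+g_su$, and use $\langle J(u),\delta_s\rangle=0$ and $Au=0$. We obtain
$$t^{-2N}n_{t,s}'(\sigma)=(\varphi'^2+\varphi''^2)\,\sigma-\tfrac25\omega\,(1-s)+O(t^{N-K}).\tag{4.3}$$
The error has the same bound after one differentiation in $s$ or in $\sigma$.

The vector $X_t(t,1)$ does not depend on $\beta$, so $n_{t,1}'(0)$ is affine in $\beta$, with coefficient $-1+o(1)$. For $\beta=0$ its value is $O(t^{3N-K})$, by (4.3). We may thus choose an arc $\beta=O(t^{3N-K})$ for which $n'_{t,1}(0)=0$ exactly. The differentiated form of (4.3) now gives
$$t^{-2N}n'_{t,s}(0)=-\big(\tfrac25\omega+o(1)\big)(1-s),\qquad t^{-2N}n''_{t,s}(\sigma)=\varphi'^2+\varphi''^2+o(1).$$
Hence the convex function $n_{t,s}$ has a unique minimizer, comparable to $\omega(1-s)$. Conditions 2 and 3 follow. ∎

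### 4.3. Main results

A large symmetry group rotates every degenerate direction of the unit sphere. For such norms the sufficient condition of Section 3 is also necessary.

**Theorem 4.4 (Characterization of symmetric descent norms).** *Consider a semi-algebraic norm on $\mathbf R^n$ such that the identity component $G$ of its linear isometry group acts irreducibly. The following are equivalent.*

1. *The norm is pinched.*
2. *The norm is a descent norm.*
3. *The norm has no trap.*

*Proof.* Theorem 3.5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Assume 3. For $n\le2$ the norm is Euclidean, so let $n\ge3$. By Theorem 4.3, the norm is not twisted.

Choose a $G$-invariant inner product, so that the Lie algebra $\mathfrak g$ consists of skew matrices. The group $G$ is a semi-algebraic analytic manifold. Hence for each $\xi\in\mathfrak g$ there is an arc $R(t)$ in $G$ with $R(0+)=I$ and $R^T\dot R=\xi+O(t)$.

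**Claim 1.** *$H$ is positive definite at every regular unit vector $u_0$.*

Otherwise $\ker H=\ker A\cap J^\perp$ is a proper nonzero subspace. Choose $k\in\ker H$ and $\xi\in\mathfrak g$ with $\xi k\notin\ker H$. Invariance of the norm gives $A\eta u_0=\eta J$ for all $\eta\in\mathfrak g$. Thus $\langle J,\xi k\rangle=-\langle A\xi u_0,k\rangle=0$, so $\xi k$ is tangent and $A\xi k\ne0$.

The range of $A$ contains $\mathfrak gJ$, which has dimension at least two. Indeed, the orbit of $J$ spans $\mathbf R^n$. If it were a circle, then $G$ would act faithfully on it by rotations, and would be abelian, forcing $n=2$.

So there are $A$-orthonormal tangent vectors $a_0,b_0$ with $b_0$ parallel to $\xi k$. The arcs
$$u=Ru_0,\qquad a=R(a_0+k/t),\qquad b=Rb_0$$
have $\omega=\langle A\xi k,b_0\rangle/t+O(1)$. The norm is then twisted, a contradiction.

**Claim 2.** *The condition number of $H$ is bounded on the regular points.*

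First take any arc $u$ of regular unit vectors and any semi-algebraic $H$-orthonormal frame $a_1,\dots,a_n$ along it. We show that the matrix
$$\Omega_{ij}:=\langle H\dot a_i,a_j\rangle-\langle Ha_i,\dot a_j\rangle$$
is integrable. Changing the frame by an orthogonal arc $Q$ replaces $\Omega$ by $Q^T\Omega Q+2\dot Q^TQ$, and $\dot Q$ is integrable. So we may take $a_1=u$ and the other vectors tangent. The entries with $i,j>1$ are integrable because the norm is not twisted. For the others, $\dot J=A\dot u$ gives
$$|\Omega_{1j}|=2|\langle A\dot u,a_j\rangle|\le2\langle\dot J,\dot u\rangle^{1/2}\le|\dot J|+|\dot u|,$$
which is integrable since $J$ and $u$ are bounded arcs.

Now suppose that the condition number tends to infinity along an arc $u_0(r)$ of regular unit vectors. Choose semi-algebraic orthonormal eigenvectors $e_i(r)$ of $H$, with eigenvalues $\kappa_1\le\dots\le\kappa_n$. Some ratio $\kappa_{l+1}/\kappa_l$ tends to infinity. The span of $e_1(0+),\dots,e_l(0+)$ is not invariant, so $\langle\xi e_i(0+),e_j(0+)\rangle\ne0$ for some $\xi\in\mathfrak g$ and some $i\le l<j$.

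Put $r=t^m$, and consider $u=R(t)u_0(r)$ with the frame formed by the vectors $\kappa_k^{-1/2}R(t)e_k(r)$. For large $m$, the $t$-derivatives of $e_k(t^m)$ tend to zero, and so
$$\Omega_{ij}=\Big(\sqrt{\kappa_j/\kappa_i}+\sqrt{\kappa_i/\kappa_j}\Big)\Big(\langle\xi e_i(0+),e_j(0+)\rangle+o(1)\Big).$$
For large $m$ this exceeds $1/t$ in absolute value. This contradiction proves the claim.

Since $\langle Hu,u\rangle=1$ at unit vectors, we now have $cI\preceq H\preceq CI$ at all regular points. Outside a closed semi-algebraic set of codimension at least two, the nonregular points form a smooth hypersurface $\Sigma$. Locally, $J$ is Lipschitz on each side of $\Sigma$, and so has one-sided limits.

**Claim 3.** *The two limits agree.*

Suppose that at a unit vector $u_0\in\Sigma$ they are $q_0\pm\nu_0$, with $\nu_0\ne0$. Then $\nu_0$ is normal to $\Sigma$. Every subgradient of the norm at a nearby point $u_0+h$ has the form
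$$q_0+\lambda\nu_0+O(|h|),\qquad|\lambda|\le1.\tag{4.4}$$
If $|\langle\nu_0,h\rangle|>C|h|^2$ for a suitable $C$, then $u_0+h$ is regular and we may take $\lambda=\operatorname{sign}\langle\nu_0,h\rangle$.

Choose $\xi\in\mathfrak g$ with $\xi\nu_0\ne0$. Both subgradients $q_0\pm\nu_0$ take the value $1$ on $u_0$ and the value $0$ on $\xi u_0$. Hence the orthogonal vectors $\nu_0$ and $\xi\nu_0$ annihilate $u_0$, while $q_0$ does not. These three vectors are therefore independent, and we can choose $a_0,b_0\in q_0^\perp$ with
$$\langle\nu_0,a_0\rangle=1,\qquad\langle\nu_0,b_0\rangle=0,\qquad\langle\nu_0,\xi b_0\rangle=1.$$
Put $(u,q,\nu):=(Ru_0,Rq_0,R\nu_0)$. By invariance, (4.4) holds uniformly at $u(t)$ with $q,\nu$ in place of $q_0,\nu_0$. Use (4.1) with $N=5$ and
$$a=R(a_0-5b_0/t),\qquad b=-2Rb_0/t,\qquad g=t^5B(s)+\beta(t)s(1-s),$$
where $B(s):=(s^{21}-s)/20$ and $\beta=O(t^7)$. Condition 1 of Lemma 4.1 holds, since $\|\delta(t,s)-\delta(t,s')\|$ is at least a constant times $t^5$ times the distance from $s$ to $s'$ in $\mathbf R/\mathbf Z$.

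The convex function $B'$ is negative on $[0,0.85]$ and equals $1$ at $s=1$. Since $\varphi'\ge1-6(1-s)$, we have
$$\varphi'\ge0.1\quad\text{and}\quad B'-\varphi'\le-\tfrac23(1-s)\qquad\text{on }[0.85,1].\tag{4.5}$$
Put $\sigma_0:=(1-s)/t$ and $h:=X_t+\sigma_0X_s-u$. Then $h$ and $h_s$ are $O(t^3)$, while $X_s$ and $X_{ss}$ are $O(t^4)$. Direct calculation gives
$$\langle\nu,h\rangle=-t^4\big((1+s)\varphi'+O(t)\big),\qquad\langle\nu,X_s\rangle=t^5\varphi',\qquad\langle q,X_s\rangle=g_s.$$
By (4.4), every subgradient of $n_{t,s}$ at $\sigma_0$ therefore equals
$$t^5(B'+\lambda\varphi')+O(t^7),\qquad\text{where }\lambda=-\operatorname{sign}\varphi'\text{ unless }\varphi'=O(t).$$
For small $t$ this is negative on $[0,0.85]$.

On $[0.85,1]$ the point $u+h$ is regular and $\lambda=-1$. In particular, $n'_{t,1}(0)=O(t^7)$. As in Theorem 4.3, we can choose $\beta=O(t^7)$ so that $n'_{t,1}(0)=0$. Since $A$ is bounded near the unit sphere, the function $s\mapsto n'_{t,s}(\sigma_0)$ has derivative $t^5(B''-\varphi'')+O(t^7)$ on $[0.85,1]$. Integrating from $s=1$ and using (4.5), we find that this function is negative for $s<1$.

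Thus for every $s<1$, all minimizers of $n_{t,s}$ exceed $\sigma_0$, which is condition 2. Finally, $n''_{t,1}(0)>0$, because $H$ is positive definite and $X_s$ is not parallel to $X_t$. Lemma 4.1 produces a trap, and this contradiction proves the claim.

A generic segment meets the nonregular points only in finitely many points of $\Sigma$. By Claim 3, the function $\|\cdot\|^2$ is $C^1$ along such a segment. The bounds on $H$ then make $\|\cdot\|^2-c|\cdot|^2$ and $C|\cdot|^2-\|\cdot\|^2$ convex on it. By continuity they are convex everywhere, so the norm is pinched. ∎

Irreducibility cannot be dropped, as the $\ell_p$ norms show, and we do not obtain a characterization for arbitrary norms. Theorem 4.3, however, needs no symmetry.

**Example 4.5 (A quartic norm on $\mathbf R^3$).** Give the symmetric $2\times2$ matrices the norm $(\operatorname{tr}Y^4)^{1/4}$, which is strictly convex and analytic away from zero. The Hessian of $\frac14\operatorname{tr}Y^4$ at $\operatorname{diag}(1,r)$ is
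$$3h_{11}^2+2(1+r+r^2)h_{12}^2+3r^2h_{22}^2,$$
and it is comparable to $H$. As $r\downarrow0$, exactly one eigenvalue of $H$ tends to zero. Its eigenline tends to the span of $\operatorname{diag}(0,1)$, which is not invariant under conjugation by rotations. The argument of Claim 2 shows that the norm is twisted, so it has a trap.

**Corollary 4.6 (Vector and matrix norms).** *Let $p\ge1$ be rational or $p=\infty$, and let $m,n\ge3$.*

1. *In every dimension, the $\ell_p$ norm is a descent norm.*
2. *A semi-algebraic norm on real $m\times n$ matrices that depends only on the singular values is a descent norm if it is pinched, and has a trap otherwise.*
3. *The Schatten $p$-norm on these matrices has a trap for every $p\ne2$. This includes the spectral and nuclear norms.*

*Proof.* The first statement is contained in Theorem 3.5. In dimension at least three, rotations span the space of all square matrices, so $SO(m)\times SO(n)$ acts irreducibly on $m\times n$ matrices. Theorem 4.4 gives the second statement. Finally, the Schatten $p$-norm restricts to the $\ell_p$ norm on diagonal matrices, and the latter is pinched only for $p=2$. ∎
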